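# Does offline reinforcement learning need value functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-conditioned supervised learning (RCSL) uses only a class of policies and the returns of whole trajectories. Its known guarantees need the data to contain good returns, which can take exponentially many samples in the horizon. Dynamic programming needs only coverage of the states and actions of a good policy, but it relies on a value function class and usually on Bellman completeness. We show that a guarantee of the second kind is possible with resources of the first kind. Suppose that a class approximates, on average over the data, the differences between the action values of each policy. Then polynomially many trajectories, each labeled only with its return, suffice to compete with every covered policy in any stochastic MDP. A class of return-conditioned policies can serve as this class. No values, rewards, dynamics or density ratios need to be representable. The proof replaces products of importance weights by signed sums, and shows that clipping these sums changes the policy being evaluated instead of creating an error. Three lower bounds show that natural weakenings of the assumptions defeat every algorithm.

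## 1 Introduction

Methods such as the Decision Transformer [2] and RvS [3] approach offline reinforcement learning (RL) by predicting actions from states and returns. They never estimate the value of a state. Brandfonbrener et al. [1] analyzed these methods and found two weaknesses. They are biased when the dynamics are stochastic. Their error also scales with $1/\alpha$, where the *return coverage* $\alpha$ is the probability of observing the desired return, and $\alpha$ can be exponentially small in the horizon.

Dynamic programming (DP) has neither weakness. It can stitch together a good policy as soon as that policy's states and actions are covered one step at a time. That paper attributes the gap to the use of trajectory-level information in place of individual transitions.

This leaves open whether the weaknesses belong to one algorithm or to all learning without value functions. We address three questions:

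- Can a learner that has only policy classes and trajectory returns stitch with polynomially many samples?
- What must those classes represent?
- How do the guarantees compare with those for DP?

The answer to the first question is yes. It is enough to represent how much better one action is than another, for each way of acting afterwards. Policies conditioned on success and on failure carry exactly this information. The resulting bound involves neither return coverage nor determinism, and its approximation error is a supervised loss under the data distribution.

In this setting trajectory-level information is necessary: independent transitions do not suffice. Our algorithms differ from RCSL, and the main result concerns samples rather than computation.

## 2 Preliminaries

### 2.1 Setup

We consider an MDP with horizon $H$, layered states $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$ and actions $\mathcal A$. Both sets are finite, and their sizes do not enter our sample bounds. Rewards are nonnegative and sum to at most $1$ along any path. We write $J(\pi)$ for the expected return and $d_h^\pi(s,a)$ for the occupancy at step $h$. For Markov policies, $Q^\pi,V^\pi\in[0,1]$ are the usual values. We abbreviate $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $x_\pm=\max\{\pm x,0\}$.

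**Data.** The learner sees $N\ge2$ independent trajectories $(s_1,a_1,\dots,s_H,a_H,g)$ from a Markov behavior policy $\beta$. The label $g\in[0,1]$ is the return $\sum_hr_h$, or a noisy version whose conditional mean given the trajectory is the return. Individual rewards are not observed. We assume that $\beta$ lies in a known finite class $\mathcal B$ of Markov policies, which is a singleton if $\beta$ is known.

**Coverage.** For $C\ge1$, the uncovered mass of a policy is
$$U_C(\pi)=\sum_{h=1}^H\sum_{s,a}\big(d^\pi_h(s,a)-C\,d^\beta_h(s,a)\big)_+ .$$
The usual single-policy concentrability condition is $U_C(\pi)=0$.

**Representation.** The learner has a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[-1,1]$. Its approximation error is
$$\epsilon_{\mathcal F}=\sup_{\rho\text{ Markov}}\ \max_h\ \min_{f\in\mathcal F}\ \min_{v:\mathcal S\to\mathbb R}\ \mathbb E_\beta\big|Q^\rho(s_h,a_h)-f(s_h,a_h)-v(s_h)\big|. \tag{1}$$
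The offset $v$ is unrestricted and unknown. Thus $\mathcal F$ has to describe only advantages, and it may carry no information about which states are good. Unlike Bellman completeness, this condition can only improve when $\mathcal F$ grows.

### 2.2 Return-conditioned policies determine advantages

Fix a state $s$ and a continuation policy $\rho$. Draw $a\sim\beta(\cdot|s)$ and then an outcome $y\sim\mathrm{Bernoulli}(Q^\rho(s,a))$. Let $P^\rho(a|s,y)$ be the conditional law of the action. For a task with a binary final reward, $P^\beta$ is the distribution that RCSL fits.

Write $v=Q^\rho(s,\beta)$ and $\Delta=Q^\rho(s,a)-v$. When $0<v<1$ and $\beta(a|s)>0$, Bayes' rule gives
$$x:=\frac{P^\rho(a|s,1)}{\beta(a|s)}-1=\frac{\Delta}{v},\qquad x':=1-\frac{P^\rho(a|s,0)}{\beta(a|s)}=\frac{\Delta}{1-v}.$$
Hence $\Delta=\psi(x,x')$, where
$$\psi(x,x')=\frac{xx'}{x+x'}\ \text{ if }xx'>0,\qquad \psi(x,x')=0\ \text{ otherwise.}$$
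So the two conditioned policies determine the advantage. They need not determine the value: wherever the action is irrelevant, both equal $\beta$.

For a finite class $\Pi$ of return-conditioned policies, define
$$\epsilon_\Pi=\sup_{\rho\text{ Markov}}\ \max_h\ \min_{q\in\Pi}\ \mathbb E_{s\sim d_h^\beta}\,\mathbb E_{y}\Big[D_{\rm KL}\big(P^\rho(\cdot|s,y)\,\big\|\,q(\cdot|s,y)\big)\Big].$$
This is the loss of [1] for binary outcomes, taken over all continuation policies.

### 2.3 Related work

**Return conditioning.** Liu et al. [4] prove stitching for a variant of RCSL, with a bound that still depends on return coverage. Zhou et al. [5] stitch by learning a dynamics model. Relating hindsight policies to advantages through Bayes' rule goes back to Harutyunyan et al. [6]; see also Russo [7].

**Value-based guarantees.** Polynomial guarantees under single-policy coverage typically pair a value class with Bellman completeness [8] or with a density ratio class [9]. Ren and Xie [10] treat return-only labels, assuming a reward class, a value class and completeness. Realizing every $Q^\rho$ is insufficient for general transition data [11]. Realizing only the target or optimal value function is insufficient even with trajectories [12, 13].

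The closest positive results are those of Tkachuk, Weisz and Szepesvári [14] and their successors [15, 16]. They use trajectories with observed rewards, and assume that every $Q^\rho$ is linear and every policy is covered. From this line of work, which begins with [17], we borrow the idea of analyzing an auxiliary policy that sometimes reverts to the behavior.

**Techniques.** Centering actions to cancel an unmodeled baseline is the basis of A-learning and structural nested models [18, 19]. Lemma 1 below is an identity of that type. Penalizing a weighted return by its imbalance follows Jiang and Huang [20]. Forward moment matching appears in [21], and recursive clipping of occupancies in [22]. We also use the potential argument behind regularity lemmas and multicalibration [23, 24], and its online form [25]. Our contribution is a construction of signed weights for which these tools lose only polynomial factors in $H$, without a value class.

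## 3 When can we stitch without value functions?

**Theorem 1 (Advantages and returns suffice).** *Fix $C\ge1$, $\delta\in(0,1)$ and $\epsilon\ge\epsilon_{\mathcal F}$. Let $\ell=\log(2|\mathcal F||\mathcal B|/\delta)$. With probability at least $1-\delta$, the algorithm below returns a Markov policy $\hat\pi$ such that, simultaneously for all policies $\pi^*$,*
$$J(\pi^*)-J(\hat\pi)\le O\!\left(CH^2\left(\Big(\frac{\ell}{N}\Big)^{1/4}+\sqrt\epsilon\right)\right)+U_C(\pi^*).$$

The proof is in Appendix A.2. All hidden constants are absolute. The comparator need not be optimal or belong to any class. When $\epsilon_{\mathcal F}=0$, regret $\varepsilon$ against every covered policy takes $O(C^4H^8\ell/\varepsilon^4)$ trajectories.

Through Section 2.2, the theorem gives a guarantee stated entirely in terms of policy classes.

**Corollary 1 (Return-conditioned policy classes suffice).** *There is a learner that is given the data, $\Pi$, $\mathcal B$, $C$, $\delta$ and a number $\epsilon\ge\epsilon_\Pi$, and that with probability at least $1-\delta$ achieves, for all $\pi^*$,*
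$$J(\pi^*)-J(\hat\pi)\le O\!\left(CH^2\left(\frac{\log(2|\Pi||\mathcal B|/\delta)}{N}+\epsilon\right)^{1/4}\right)+U_C(\pi^*).$$

The proof is in Appendix A.3.

**Additive weights.** Let $b$ be an estimate of $\beta$. Write $\bar f(s,a)=f(s,a)-f(s,b)$ and $A^\rho(s,a)=Q^\rho(s,a)-Q^\rho(s,b)$. Given $u:\mathcal S\times\mathcal A\to[0,C]$, weight a trajectory by
$$W_0=1,\qquad W_h=W_{h-1}+u(s_h,a_h)-u(s_h,b). \tag{2}$$
These weights can be negative, but $|W_h|\le1+hC$. Define the imbalance
$$B_h(\varphi;u,\rho)=\mathbb E_b\big[u(s_h,a_h)\varphi(s_h,a_h)-W_{h-1}\varphi(s_h,\rho)\big].$$

**Lemma 1.** *For every $u$ and every Markov policy $\rho$,*
$$\mathbb E_b[W_Hg]-J(\rho)=\sum_{h=1}^HB_h(A^\rho;u,\rho).$$

Only advantages appear on the right. If $b=\beta$ and $u=d^{\pi^*}/d^\beta$ for a covered $\pi^*$, then $W_Hg$ is unbiased for $J(\pi^*)$. This ratio can be arbitrarily complicated, so we search among substitutes built from $\mathcal F$.

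**The algorithm.** Set
$$\eta=CH\big((\ell/N)^{1/4}+\sqrt\epsilon\big),\qquad k=\lfloor 8HC^2/\eta^2\rfloor .$$
If $\eta>1$ the theorem holds for any output, so assume $\eta\le1$.

*Step 1.* Fit $b\in\mathcal B$ by maximum likelihood on half of the data.

*Step 2.* Build a finite set of plans. A *sketch* at layer $h$ is a pair $\nu:\mathcal S_h\to\mathbb R$ and $p:\mathcal S_h\times\mathcal A\to[0,C]$. Here $\nu$ is a guess of the average weight $W_{h-1}$ arriving at a state, and $p$ is a guess of the comparator's density ratio.

A sketch determines $u$ and two policies $\pi,\rho$ on its layer. At a state $s$, let $w=p(s,b)$. If $w<\eta$, set $u=0$ and $\pi=\rho=b$. Otherwise let $\tilde\pi(a|s)=b(a|s)p(s,a)/w$ and $c=\min\{\nu_+,w\}$, and set
$$u=\frac cw\,p,\qquad \pi=b+\frac c\nu(\tilde\pi-b),\qquad \rho=b+\frac{c-w}{\nu-w}(\tilde\pi-b), \tag{3}$$
with $0/0=0$. The number $c$ lies between $0$ and $\nu$, and also between $w$ and $\nu$. Hence both $\pi$ and $\rho$ are mixtures of $b$ and $\tilde\pi$.

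Each $f\in\mathcal F$ defines two *moves*, which use the current sketch's $\pi$ and $\rho$:
$$\begin{aligned}
\text{(I)}\quad&\nu\leftarrow\nu-\tfrac\eta8\bar f(s,\pi);\\
\text{(II)}\quad&\nu\leftarrow\nu+\tfrac\eta8\bar f(s,\rho),\qquad p\leftarrow\operatorname{clip}_{[0,C]}\!\Big(p+\tfrac\eta8\big(\bar f(s,a)-\bar f(s,\rho)\big)\Big).
\end{aligned}$$
A *plan* $(u,\pi,\rho)$ is obtained by making at most $k$ moves at each layer, starting from $\nu=1$ and $p=0$. There are at most $(2|\mathcal F|+1)^{kH}$ plans.

*Step 3.* Let $\hat{\mathbb E}$ average over the other half of the data. Return the policy $\pi$ of a plan maximizing
$$\hat S=\hat{\mathbb E}[W_Hg]-\sum_{h=1}^H\max_{f\in\mathcal F}\hat{\mathbb E}\big[u(s_h,a_h)\bar f(s_h,a_h)-W_{h-1}\bar f(s_h,\pi)\big]. \tag{4}$$

**Why errors do not compound.** Matching the comparator against $\mathcal F$ at one layer does not control the weights at the next, which may be negative or too large. They must be clipped. Treating each clipping as an error leads to a recursion that grows exponentially in $H$.

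Equation (3) avoids this recursion. Clipping $\nu$ to $c$ is exactly a change of the output policy to $\pi$. The *difference* between our flow and the comparator's flow is then transported by a second valid policy $\rho$. Assumption (1) applies to both policies, so the errors of different layers simply add.

**Tightness.** One might hope to model only the behavior's own continuation, as in [1], or only successful outcomes, or to work with transitions as DP does. Each of these changes makes a polynomial bound impossible.

**Theorem 2 (Three necessary ingredients).** *There are families of MDPs with two actions, binary final rewards and a known uniform behavior policy, with the following properties. In each case, every learner suffers the stated expected regret on some member of the family.*

1. *(Behavior continuation only.) Every policy has $U_4=0$, and $P^\beta(a|s,y)$ is the same known policy in all members. If $N\le2^{H-5}$, the regret is at least $1/8$.*
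2. *(Successes only.) Every policy has $U_{16H}=0$. Except at a single state, $P^\rho(a|s,1)$ is the same known policy for all members and all $\rho$, wherever it is defined. If $N\le2^{H-5}$, the regret is at least $1/16$.*
3. *(Transitions only.) Here $H=2$, every policy has $U_4=0$, and a known class with $|\mathcal F|=2$ has $\epsilon_{\mathcal F}=0$. The learner receives $N$ independent transitions $(s_h,a_h,r_h,s_{h+1})$ from each layer under $\beta$. For any $N$, with $O(N^2)$ states, the regret is at least $1/4$.*

The proof is in Appendix A.4. Theorem 1 solves the third family with a number of trajectories that does not depend on the number of states. Thus its assumptions admit problems that no method using independent transitions can solve efficiently.

## 4 Sample complexity with a class of comparators

The fourth root in Theorem 1 comes from searching over all plans. For a given target policy, we can construct the weights directly.

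**Theorem 3 (Evaluate or repair).** *Suppose that for every Markov $\rho$, some $f\in\mathcal F$ differs from $Q^\rho$ by a function of the state alone. Let $N\ge H+2$ and*
$$\mathcal E(\delta)=O\!\left(CH^{5/2}\sqrt{\log(2H|\mathcal F||\mathcal B|/\delta)/N}\right).$$
*Given a Markov policy $\pi$, an algorithm running in time polynomial in $N,H,|\mathcal A|,|\mathcal F|,|\mathcal B|$ returns a number $\hat J$ and a Markov policy $\pi'$. With probability at least $1-\delta$,*
$$|\hat J-J(\pi')|\le\mathcal E(\delta)\qquad\text{and}\qquad|\hat J-J(\pi)|\le\mathcal E(\delta)+U_C(\pi).$$

The proof is in Appendix A.5. The estimate is accurate for $\pi$ when $\pi$ is covered, and it is accurate for the repaired policy $\pi'$ in every case. It is therefore safe to maximize.

**Corollary 2 (Square-root rate).** *Under the same assumptions, let $\Pi_0$ be a finite class of Markov policies. Run the algorithm on each member with confidence $\delta/|\Pi_0|$, and let $\hat\pi$ be the repaired policy with the largest estimate. With probability at least $1-\delta$, every $\pi^*\in\Pi_0$ satisfies*
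$$J(\pi^*)-J(\hat\pi)\le2\mathcal E(\delta/|\Pi_0|)+U_C(\pi^*).$$

This follows from a union bound, using the first inequality for $\hat\pi$ and the second for $\pi^*$. The exponent of $N$ is optimal already for two-armed bandits. If optimal actions are unique, the optimal policy is greedy for a member of $\mathcal F$, so one can take $|\Pi_0|\le|\mathcal F|$.

## 5 Comparing with bounds for alternative methods

The table omits polynomial factors in $H$ and in the complexity of the classes.

| Method | Must represent | Feedback | Also needs | Regret |
|---|---|---|---|---|
| RCSL [1] | conditioned behavior | returns | near determinism, return coverage | $(C/\alpha)N^{-1/4}$ |
| Pessimistic DP [8] | values | each reward | completeness | $\sqrt{C/N}$ |
| Outcome-based DP [10] | values, rewards | returns | completeness | $\sqrt{C/N}$ |
| State skipping [14–16] | all values, linearly | each reward | all policies covered | $\mathrm{poly}(C)/\sqrt N$ |
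| Theorem 1 | all advantages | returns | behavior class | $CN^{-1/4}$ |
| Corollary 2 | all advantages, exactly | returns | behavior and comparator classes | $C/\sqrt N$ |

**Comparison to RCSL.** Corollary 1 has the same dependence on $N$ as Corollary 4 of [1], but it has no factor $1/\alpha$ and no bias from stochastic dynamics. With returns in $[0,H]$, as in [1], our bound gains a factor of $H$. Our dependence on the KL approximation error is a fourth root rather than a square root. The main cost is that the class must handle other continuation policies. Theorem 2 shows that some strengthening of the assumption in [1] is unavoidable.

**Comparison to dynamic programming.** When a Bellman-complete value class is available, DP has better dependence on $C$ and $H$, and it needs no behavior class. Our results apply to any class that realizes all action values, whether or not it is complete. They continue to apply when no small value class exists.

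## 6 Discussion

Stitching does not require a representation of value. Return-conditioned policy classes and trajectory labels hold enough information to compete with every covered policy, provided that they are used to balance signed weights rather than to imitate high-return episodes.

Several limitations remain. The search in Theorem 1 is exponentially large, and the algorithm of Theorem 3 enumerates $\mathcal F$. Neither is yet a practical training procedure. We do not claim that the exponents of $C$ and $H$ are optimal, and we do not know whether the rate $N^{-1/2}$ is attainable without a comparator class. Finally, (1) ranges over all Markov policies, although the proof of Theorem 1 uses it only for policies that occur in plans. It would be useful to know the smallest family of continuations that suffices.

## A Proofs

Throughout, $M=1+HC$, and $\mathbb P_\pi$ is the law of a labeled trajectory under $\pi$. We use two standard facts.

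The first is the performance difference identity [26]. For any policy $\pi$ and Markov policy $\rho$, telescoping $V^\rho$ along a trajectory of $\pi$ gives
$$J(\pi)-J(\rho)=\sum_h\sum_{s,a}d_h^\pi(s,a)\big(A^\rho(s,a)-A^\rho(s,\rho)\big). \tag{5}$$
The term in parentheses equals $Q^\rho(s,a)-V^\rho(s)\in[-1,1]$.

The second is the guarantee for behavior cloning (see [27]). If $b$ maximizes the likelihood of $n$ trajectories over $\mathcal B$, then with probability at least $1-\delta/2$,
$$\mathrm{TV}(\mathbb P_\beta,\mathbb P_b)\le\kappa:=\sqrt{2\log(2|\mathcal B|/\delta)/n}. \tag{6}$$
To see this, let $\gamma$ be the Hellinger affinity between $\mathbb P_\beta$ and a candidate's trajectory law. The square root of the sample likelihood ratio has mean $\gamma^n$. By Markov's inequality and a union bound, it is at most $2|\mathcal B|\gamma^n/\delta$ for all candidates with probability at least $1-\delta/2$. For $b$ it is at least $1$, so $\mathrm{TV}^2\le1-\gamma^2\le-2\log\gamma\le\kappa^2$.

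On the event (6), every policy satisfies
$$\sum_h\sum_{s,a}(d_h^\pi-Cd_h^b)_+\le U_C(\pi)+HC\kappa. \tag{7}$$

### A.1 Proof of Lemma 1

Under $\mathbb P_b$, the increment in (2) at step $h$ has mean zero given $s_h$ and everything before it. Hence $\mathbb E_b[W_Hg]=\sum_h\mathbb E_b[W_hr_h]$.

Since $W_h$ is determined by the history up to $(s_h,a_h)$, the Markov property gives
$$\mathbb E_b[W_hr_h]=\mathbb E_b\big[W_h\big(Q^\rho(s_h,a_h)-V^\rho(s_{h+1})\big)\big],$$
where $V^\rho(s_{H+1})=0$. Summing and using $W_0=1$,
$$\mathbb E_b[W_Hg]-J(\rho)=\sum_h\mathbb E_b\big[W_hQ^\rho(s_h,a_h)-W_{h-1}V^\rho(s_h)\big].$$
Averaging over $a_h\sim b$ shows that
$$\mathbb E_b[W_hQ^\rho(s_h,a_h)]=\mathbb E_b\big[W_{h-1}Q^\rho(s_h,b)+u(s_h,a_h)A^\rho(s_h,a_h)\big].$$
Also $V^\rho(s)=Q^\rho(s,b)+A^\rho(s,\rho)$. The terms containing $Q^\rho(s_h,b)$ cancel, leaving $B_h(A^\rho;u,\rho)$. ∎

### A.2 Proof of Theorem 1

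Fix a function $p^*:\mathcal S\times\mathcal A\to[0,C]$. For a plan $(u,\pi,\rho)$, define
$$D_h(\varphi)=\mathbb E_b\big[p^*(s_h,a_h)\big(\varphi(s_h,a_h)-\varphi(s_h,\rho)\big)\big]-B_h(\varphi;u,\rho).$$
The following lemma is the main step. It makes no assumption on how well $\mathcal F$ approximates anything.

**Lemma 2.** *For every $p^*$ there is a plan such that, for all $h$ and all $f\in\mathcal F$,*
$$B_h(\bar f;u,\pi)\le\eta\qquad\text{and}\qquad D_h(\bar f)\le3\eta .$$

*Proof.* We choose sketches for $h=1,\dots,H$ in order. The conditions at layer $h$ do not involve later layers, and $W_{h-1}$ is fixed by earlier ones.

Take any sketch and any $\varphi=\bar f$, so that $\varphi(s,b)=0$ and $|\varphi|\le2$. We claim that at every state
$$\sum_ab(a|s)u(s,a)\varphi(s,a)=\nu(s)\varphi(s,\pi), \tag{8}$$
$$\sum_ab(a|s)\Big[p(s,a)\big(\varphi(s,a)-\varphi(s,\rho)\big)-u(s,a)\varphi(s,a)\Big]+\nu(s)\varphi(s,\rho)\le2\eta. \tag{9}$$
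If $w<\eta$, both sides of (8) vanish and the left side of (9) is at most $2w$. If $w\ge\eta$, then by (3) both sides of (8) equal $c\,\varphi(s,\tilde\pi)$, and the left side of (9) equals
$$(w-c)\varphi(s,\tilde\pi)+(\nu-w)\varphi(s,\rho)=0 .$$

Now work in the Hilbert space $L^2(\mathbb P_b;\mathbb R^2)$, and set
$$X=\big(\nu(s_h),\,p(s_h,a_h)\big),\qquad X^*=\big(W_{h-1},\,p^*(s_h,a_h)\big).$$
The increments of $W$ are orthogonal and bounded by $C$. Hence the initial sketch has $\|X^*-X\|^2\le(h-1)C^2+C^2\le HC^2$.

Suppose that $B_h(\bar f;u,\pi)>\eta$ for some $f$. Let $Z=(-\bar f(s_h,\pi),0)$. By (8),
$$\langle X^*-X,Z\rangle=B_h(\bar f;u,\pi)>\eta .$$
Suppose instead that $D_h(\bar f)>3\eta$. Let $Z=\big(\bar f(s_h,\rho),\ \bar f(s_h,a_h)-\bar f(s_h,\rho)\big)$. Then $D_h(\bar f)-\langle X^*-X,Z\rangle$ is the expectation of the left side of (9), so again $\langle X^*-X,Z\rangle>\eta$.

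In both cases the coordinates of $Z$ lie in $[-2,2]$, so $\|Z\|^2\le8$. Move (I) in the first case, and move (II) in the second, replaces $X$ by $X+\frac\eta8Z$ and then clips $p$. Clipping cannot increase the distance to $p^*$. Therefore $\|X^*-X\|^2$ falls by at least
$$2\cdot\frac\eta8\cdot\eta-8\Big(\frac\eta8\Big)^2=\frac{\eta^2}8 .$$
After at most $k$ moves no condition is violated. ∎

We now prove the theorem. Condition on the first half of the data and assume (6). Define the population score of a plan by
$$S=\mathbb E_b[W_Hg]-\sum_h\max_{f\in\mathcal F}B_h(\bar f;u,\pi).$$
We will use $\kappa=O(\sqrt{\ell/N})$, $\eta\le 1$ and $\eta^2\ge C^2H^2(\sqrt{\ell/N}+\epsilon)$.

**Estimation.** Every variable averaged in (4) is bounded by $2M$ in absolute value. Over all plans there are at most $(2|\mathcal F|+1)^{kH}(1+H|\mathcal F|)$ such variables. Apply Hoeffding's inequality and a union bound under $\mathbb P_\beta$, and then pass to $\mathbb P_b$ by (6). With probability at least $1-\delta/2$, every plan satisfies
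$$|\hat S-S|=O\Big(HM\big(\sqrt{kH\ell/N}+\kappa\big)\Big)=O\Big(\frac{H^3C^2}{\eta}\sqrt{\ell/N}\Big)=O(H\eta). \tag{10}$$

**Approximation.** Fix a Markov policy $\rho'$ and a layer $h$. Choose $f$ and $v$ as in (1), and let $e=Q^{\rho'}-f-v$. Since $Q^{\rho'}-f\in[-1,2]$, we may clip $v$ to this interval, so that $|e|\le3$. We have $A^{\rho'}-\bar f=e-e(\cdot,b)$, and hence
$$\mathbb E_b\big|(A^{\rho'}-\bar f)(s_h,a_h)\big|\le2\,\mathbb E_b|e(s_h,a_h)|\le2\epsilon+6\kappa .$$

By (3), both policies of any plan are pointwise at most $Kb$, where $K=C/\eta$. Consequently the linear functionals $B_h(\varphi;u,\pi)$ and $D_h(\varphi)$ are bounded in absolute value by $4MK\,\mathbb E_b|\varphi(s_h,a_h)|$. Replacing $A^{\rho'}$ by $\bar f$ in either one changes it by at most
$$4MK(2\epsilon+6\kappa)=O(\eta). \tag{11}$$

**No plan is overrated.** Apply Lemma 1 to the plan's own policy $\pi$, and use (11) with $\rho'=\pi$. This gives
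$$J(\pi)=\mathbb E_b[W_Hg]-\sum_hB_h(A^\pi;u,\pi)\ge S-O(H\eta). \tag{12}$$

**Some plan scores well.** Given $\pi^*$, let $p^*=\min\{C,d_h^{\pi^*}/d_h^b\}$ on layer $h$, with $p^*=0$ where $d_h^b=0$. Then
$$d_h^{\pi^*}=p^*d_h^b+(d_h^{\pi^*}-Cd_h^b)_+ .$$
Take the plan given by Lemma 2. Compare $\pi^*$ with this plan's second policy $\rho$ using (5) and (7), and substitute for $J(\rho)$ using Lemma 1. We obtain
$$J(\pi^*)\le\mathbb E_b[W_Hg]+\sum_hD_h(A^\rho)+U_C(\pi^*)+HC\kappa .$$
By Lemma 2 and (11), $D_h(A^\rho)\le O(\eta)$. Lemma 2 also gives $\mathbb E_b[W_Hg]\le S+H\eta$. Since $HC\kappa=O(\eta)$, this plan satisfies
$$S\ge J(\pi^*)-U_C(\pi^*)-O(H\eta). \tag{13}$$

The algorithm maximizes $\hat S$. Combining (10), (12) and (13) gives $J(\pi^*)-J(\hat\pi)\le O(H\eta)+U_C(\pi^*)$. The events (6) and (10) do not depend on $\pi^*$, so the bound holds for all comparators at once. ∎

### A.3 Proof of Corollary 1

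For each $q\in\Pi$ and $\beta'\in\mathcal B$, include in $\mathcal F$ the function
$$f(s,a)=\operatorname{clip}_{[-1,1]}\psi(x,x'),\qquad x=\frac{q(a|s,1)}{\beta'(a|s)}-1,\qquad x'=1-\frac{q(a|s,0)}{\beta'(a|s)},$$
with $f(s,a)=0$ where $\beta'(a|s)=0$. Then $|\mathcal F|\le|\Pi||\mathcal B|$.

For every $v\in[0,1]$, the number $\psi(x,x')$ lies between $vx$ and $(1-v)x'$. This is immediate if $xx'\le0$. Otherwise it follows from
$$\psi(x,x')=\frac{x'}{x+x'}\cdot vx+\frac{x}{x+x'}\cdot(1-v)x' .$$

Fix $\rho$ and $h$. Take $\beta'=\beta$ and the best $q\in\Pi$, and let $v$ and $\Delta$ be as in Section 2.2. Wherever $\beta(a|s)>0$, Bayes' rule gives
$$\begin{aligned}
\beta(a|s)\,(vx-\Delta)&=v\,\big(q(a|s,1)-P^\rho(a|s,1)\big),\\
\beta(a|s)\,\big((1-v)x'-\Delta\big)&=(1-v)\big(P^\rho(a|s,0)-q(a|s,0)\big).
\end{aligned}$$
A conditional law given an outcome of probability zero is multiplied by zero here, so it may be chosen arbitrarily. Since $|\Delta|\le1$, clipping does not increase the error. Therefore
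$$\sum_a\beta(a|s)\,|f(s,a)-\Delta|\le\mathbb E_y\big\|q(\cdot|s,y)-P^\rho(\cdot|s,y)\big\|_1 .$$
Averaging over $s\sim d_h^\beta$ and applying the inequalities of Pinsker and Jensen gives $\epsilon_{\mathcal F}\le\sqrt{2\epsilon}$. Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 2

We hide a binary type behind random state names, a device used in [11, 12]. A *hidden layer* has $2n$ states, where $n=4H(2N+1)^2$, and a secret bijection $\sigma_h:\{0,1\}\times[n]\to$ those states. Entering the layer with type $z$ means moving to $\sigma_h(z,i)$ for a fresh uniform $i\in[n]$.

Each MDP has a root state in layer 1 and a secret action $a^*\in\{0,1\}$. Action $a$ at the root enters hidden layer 2 with type $\mathbf 1\{a=a^*\}$. A family consists of all choices of $a^*$ and the bijections.

**Family 1.** Episodes start at the root, and layers $2,\dots,H-1$ are hidden. In these layers, action $1$ keeps the type and action $0$ redraws it uniformly. Layer $H$ has one visible state for each type. In type $1$ the reward equals the action, and in type $0$ it is a fair coin.

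Under $\beta$ the type is uniform at every layer, so all density ratios are at most $4$. Before layer $H$ we have $Q^\beta=1/2$, so $P^\beta(\cdot|s,y)$ is uniform there. Layer $H$ is the same in all members. The optimal value is $1$.

**Family 2.** Half of the episodes start at the root. The rest follow a visible chain, unaffected by actions, and enter a uniformly chosen hidden layer among $2,\dots,H-1$ with a uniform type. In a hidden state, action $1$ keeps the type and action $0$ leads to a visible chain with no reward. At layer $H$ the type is visible. Regardless of the action, the reward is Bernoulli with mean $1$ in type $1$ and mean $1/2$ in type $0$.

For every $\rho$, conditioning on success selects action $1$ at hidden states. At the other non-root states it gives the uniform distribution, wherever it is defined.

Under $\beta$, each type has probability at least $1/(4H)$ in each hidden layer and at least $1/(8H)$ at layer $H$. The zero-reward chain has probability at least $1/4$ from layer 3 onward, and the state probabilities on the entry chain do not depend on the policy. So all density ratios are at most $16H$.

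**Family 3.** Here $H=2$, episodes start at the root, and layer 2 is hidden. The reward is the type, regardless of the second action. All density ratios are at most $4$. For $j\in\{0,1\}$, let $f_j$ equal $\mathbf 1\{a=j\}$ at the root and $0$ elsewhere. Then $Q^\rho-f_{a^*}$ depends only on the state, so $\mathcal F=\{f_0,f_1\}$ has $\epsilon_{\mathcal F}=0$.

**Indistinguishability.** Draw $a^*$ and the bijections uniformly. Generate the data, and run the learned policy for one test episode from the root. We modify this experiment twice.

First, at each visit to a hidden layer, show a name drawn uniformly from those not yet shown in that layer. By revealing the bijections lazily, we can couple this with the original experiment unless an index $i$ repeats within a layer. Each layer is visited at most $2N+1$ times, so this has probability at most $H(2N+1)^2/(2n)=1/8$.

Second, in the data only, replace the type produced by the root with an independent fair bit. In Families 1 and 2, the conditional law of an observed trajectory given its actions changes only if $a_2=\dots=a_{H-1}=1$. The total variation cost is at most $N2^{-(H-2)}\le1/8$. In Family 3 the cost is zero, because no transition contains both the root action and the final reward.

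After both changes, the data and the hidden-state names are independent of $a^*$ and of the types in the test episode. So the first test action is wrong with probability $1/2$. In Family 1 the final type is also uniform. In the original experiment, each of these two bad events (a wrong first action, or final type $0$ in Family 1) therefore has probability at least $1/4$.

In Family 1, final type $0$ loses $1/2$, so the regret is at least $1/8$. In Family 2, the root has probability $1/2$ and a wrong action there loses $1/2$, so the regret is at least $1/16$. In Family 3, a wrong action loses $1$, so the regret is at least $1/4$. These bounds hold on average over each family, and hence for some member. ∎

### A.5 Proof of Theorem 3

Split the data into $H+2$ folds of size $n=\lfloor N/(H+2)\rfloor$. We use one fold to fit $b$, one for each layer in increasing order, and one to compute $\hat J$. Let $\ell'=\log(2H|\mathcal F||\mathcal B|/\delta)$.

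**Tests.** At layer $h$, the weight $W=W_{h-1}$ is already defined. A *decision* $z$ consists of functions $u\in[0,C]$ and $\lambda,\theta,\theta'\in[0,1]$ on $\mathcal S_h\times\mathcal A$. For each $\varphi\in\{\pm\bar f:f\in\mathcal F\}$, define three statistics of a trajectory, with all functions evaluated at $(s_h,a)$:
$$\begin{aligned}
T^0_\varphi&=\textstyle\sum_a\varphi\,(\lambda\pi W-ub),\\
T^1_\varphi&=\textstyle\sum_a\varphi_+\,(ub-\theta\pi W),\\
T^2_\varphi&=\textstyle\sum_a\varphi_-\,\big(\theta'\pi W+(1-\theta')Cb-ub\big).
\end{aligned}$$
These $6|\mathcal F|$ tests are affine in $z$ and bounded by $2M$ in absolute value.

**Any mixture of tests can be made nonpositive.** Given a distribution $\omega$ over tests, define at each $(s,a)$
$$x=\sum_\varphi\omega^0_\varphi\varphi,\qquad y=\sum_\varphi\omega^1_\varphi\varphi_+,\qquad y'=\sum_\varphi\omega^2_\varphi\varphi_- .$$
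The mixture of tests equals
$$\sum_a\Big[\pi W\,(\lambda x-\theta y+\theta'y')+b\,\big(u(y-y'-x)+C(1-\theta')y'\big)\Big].$$
Let $t=\operatorname{clip}_{[-y',y]}(x)$. Since $t$ lies between $0$ and $x$, we can choose $\lambda\in[0,1]$ with $\lambda x=t$. Choose the other coordinates as follows.

- If $x\le y-y'$, then $t+y'\in[0,y]$. Set $u=0$ and $\theta'=1$, and choose $\theta$ with $\theta y=t+y'$.
- If $x>y-y'$, then $y-t\in[0,y']$ and $t\le x$. Set $u=C$ and $\theta=1$, and choose $\theta'$ with $\theta'y'=y-t$.

In both cases the coefficient of $\pi W$ is zero. The coefficient of $b$ is $0$ in the first case and $C(t-x)\le0$ in the second. So this decision makes the mixture nonpositive on every trajectory.

**Passing all tests.** Run exponential weights over the tests on the $n$ trajectories of the fold, with the test values as gains. Before seeing trajectory $i$, let $z_i$ be the response above to the current weights.

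For $m$ experts with gains in $[-G,G]$, exponential weights has regret at most $G\sqrt{2n\log m}$ [28, Theorem 2.2]. Its gain here is never positive. Thus every test has cumulative value at most $2M\sqrt{2n\log(6|\mathcal F|)}$.

Each $z_i$ is fixed before trajectory $i$ is drawn. The Azuma–Hoeffding inequality, with a union bound over tests and layers, therefore gives $\frac1n\sum_i\mathbb E_\beta T(z_i)\le O(M\sqrt{\ell'/n})$ for all tests, with probability at least $1-\delta/4$. We use the average decision $z=\frac1n\sum_iz_i$ at layer $h$. By affinity and (6),
$$\mathbb E_bT(z)\le\zeta:=O\big(M\sqrt{\ell'/n}\big)\qquad\text{for every test and layer.} \tag{14}$$

**Output.** Let $\hat J$ be the mean of $W_Hg$ on the last fold. Hoeffding's inequality and (6) give $|\hat J-\mathbb E_b[W_Hg]|=O(\zeta)$ with probability at least $1-\delta/4$.

The policy $\pi'$ draws $a\sim\pi(\cdot|s)$ and keeps it with probability $\lambda(s,a)$. Otherwise it draws an action from $b(\cdot|s)$. The decisions can be evaluated at any state from the stored weight vectors, so the running time is polynomial as claimed.

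**The first inequality.** Since $\varphi(s,b)=0$, we have $\varphi(s,\pi')=\sum_a\lambda\pi\varphi$. Hence $B_h(\varphi;u,\pi')=-\mathbb E_bT^0_\varphi$. By assumption, both $A^{\pi'}$ and $-A^{\pi'}$ are among the functions $\varphi$. Lemma 1 and (14) give
$$|\mathbb E_b[W_Hg]-J(\pi')|\le H\zeta .$$

**The second inequality.** For $s\in\mathcal S_h$, write
$$\mu(s)=\mathbb P_b(s_h=s),\qquad d(s)=\mathbb P_\pi(s_h=s),\qquad m(s)=\mathbb E_b\big[W_{h-1}\mathbf 1\{s_h=s\}\big].$$
Fix a sign $\xi\in\{\pm1\}$. We define a policy $\rho$ backwards from layer $H$. The function $\varphi=\xi A^\rho$ on layer $h$ depends only on later layers of $\rho$. At layer $h$, let $\rho$ draw $a\sim\pi(\cdot|s)$, keep it if $\varphi(s,a)(m(s)-d(s))>0$, and otherwise draw from $b$. Then
$$(m(s)-d(s))\,\varphi(s,\rho)=\sum_a\pi(a|s)\big(\varphi(s,a)(m(s)-d(s))\big)_+ .$$
Subtracting (5) from Lemma 1, and summing over the states of all layers, gives
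$$\xi\big(\mathbb E_b[W_Hg]-J(\pi)\big)=\sum_{s,a}\varphi\,\big(\mu bu-d\pi-(m-d)\rho\big)=\sum_{s,a}\Big(\varphi\mu bu-\pi\max\{\varphi d,\varphi m\}\Big).$$

Where $\varphi\ge0$, we use $\max\{d,m\}\ge\theta m$, which holds because $d\ge0$. The summand is then at most $\varphi_+(\mu bu-\theta\pi m)$.

Where $\varphi<0$, the summand equals $\varphi_-(\pi\min\{d,m\}-\mu bu)$. We use $\min\{d,m\}\le\theta'm+(1-\theta')d$ and $|\varphi|\le1$ to bound it by
$$\varphi_-\big(\theta'\pi m+(1-\theta')C\mu b-\mu bu\big)+(d\pi-C\mu b)_+ .$$

Layer $h$ therefore contributes at most $\mathbb E_bT^1_\varphi+\mathbb E_bT^2_\varphi+\sum_{s,a}(d_h^\pi-Cd_h^b)_+$. By assumption, $\varphi=\xi A^\rho$ is one of the tested functions. Applying (14) and (7) for both signs gives
$$|\mathbb E_b[W_Hg]-J(\pi)|\le2H\zeta+HC\kappa+U_C(\pi).$$
Finally, $H\zeta+HC\kappa=O(CH^{5/2}\sqrt{\ell'/N})$, and the failure probabilities sum to at most $\delta$. ∎
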